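# The Critical Order for Estimating Partial Derivatives of a Multivariate Density from Ergodic Continuous Time Processes with Additive Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many derivatives of a marginal density $f$ can be estimated from one continuous record when ergodicity is the only restriction on long-range dependence. We answer this for stationary ergodic processes $dX_t=b_t\,dt+dB_t$ in $\mathbb R^d$. Here $B$ is a fractional Brownian motion of index $H\in(0,1)$, and $b$ is any stationary adapted drift with finite moments of all orders. The derivative $\partial^\beta f$ can be estimated consistently throughout this class in $L_2$ if and only if $H(|\beta|+1)\le1$, and in the supremum norm if and only if $H(|\beta|+1)<1$. The linear wavelet estimator attains both positive results. The negative results apply to every estimator, and persist when $f$ is known to be a Schwartz function. For Brownian noise, the gradient is therefore estimable in $L_2$ but not uniformly, and the Hessian is not estimable. The critical case rests on an endpoint Sobolev estimate for conditional densities.

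**Keywords:** density derivatives; ergodicity; universal consistency; wavelet-based estimators; fractional Brownian motion; martingale differences

**MSC:** 62G07; 62G20; 62M09; 60G10; 60G22

## 1. Introduction

Derivatives of a density are needed to locate modes, to measure curvature and to select bandwidths. Didi and Bouzebda [1] proposed estimating them by linear wavelet methods from a continuous record of a stationary ergodic process, without mixing conditions. They cite fractional noise as a motivation. Following the approach of [2,3], they place their hypotheses on the conditional densities given the past, and they allow derivatives of any order.

Some hypothesis beyond ergodicity is unavoidable. Adams and Nobel [4] proved that no density estimator is consistent for all ergodic sequences; see also [5]. In continuous time, however, the local behavior of the paths is informative [6]. For instance, a scalar process with a local time has a natural density estimator [7]. This suggests a question that, to our knowledge, has not been asked. *If the local noise is specified and the dependence is otherwise arbitrary, up to what order can derivatives be estimated?*

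For additive fractional noise, and adapted drifts with all moments finite, we show that the critical order is $1/H-1$ in every dimension. It cannot be raised by assuming that $f$ is smooth. At the critical order itself, the answer depends on the norm.

Earlier results for such equations use the form of the drift. Ergodic Markov diffusions are treated in [8,9]. For fractional equations with contractive or semi-contractive drift, rates for the density itself are given in [10,11], and the variance exponent $d-1/H$ is anticipated in [11] (Remark 6). Our drift may depend on the whole past and on hidden variables with arbitrarily long memory.

Our positive results require regularity of conditional laws. We use the idea of Fournier and Printems [12] of isolating the most recent Gaussian noise. It was developed in [13,14], and in a telescoping form in [15]. For fractional noise and bounded drift, it yields Besov regularity of orders strictly below $1/H-1$ [16,17]. We reach the endpoint by combining stationarity with a square function of Marcinkiewicz type. For $H=1/2$, the endpoint is related to classical Fisher information bounds [18,19].

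Our negative results follow the diagonal scheme of [4]. The new difficulty is to carry it out through a small drift, with the noise fixed and all densities smooth.

Section 2 recalls the estimator and the noise. Section 3 states the results, and Section 4 discusses the hypotheses. Section 5 treats modes and integral functionals, and Section 6 lists what remains open. All proofs of the main results are in Section 7.

### Notation

The letter $C$ denotes a finite constant that may change from line to line. We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$, and $C_0$ for the continuous functions vanishing at infinity. The $L_2$-Sobolev space of order $s$ is $\mathbb H^s$, and

$$\|h\|_{(s)}^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat h(\xi)|^2d\xi,\qquad \hat h(\xi)=\int e^{-i\xi\cdot x}h(x)\,dx .$$

Throughout, $s_*=1/H-1$.

## 2. Mathematical Background

### 2.1. Linear Wavelet Estimator

Fix a multi-index $\beta$. Let $\phi$ be a real, compactly supported, orthonormal scaling function of a multiresolution analysis $(V_m)$ of $L_2(\mathbb R^d)$, of class $C^{\max(1,|\beta|)}$. Put $\phi_{m,\mathbf k}=2^{md/2}\phi(2^m\cdot-\mathbf k)$. The estimator of [1] is

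$$\widehat{(\partial^\beta f)}_T=\frac1T\int_0^TF_m(X_t)\,dt,\qquad F_m(x)=(-1)^{|\beta|}\sum_{\mathbf k\in\mathbb Z^d}(\partial^\beta\phi_{m,\mathbf k})(x)\,\phi_{m,\mathbf k}\in V_m .$$

Let $P_m$ be the orthogonal projection onto $V_m$. We use the following standard facts [20]. The operators $P_m$ are uniformly bounded and converge strongly to the identity, both on $L_2$ and on $C_0$. Moreover, $\|h\|_\infty\le C2^{md/2}\|h\|_2$ for $h\in V_m$.

By orthonormality,

$$\langle F_m(x),F_m(y)\rangle=2^{m(d+2|\beta|)}K(2^mx,2^my),\qquad K(x,y)=\sum_{\mathbf k}\partial^\beta\phi(x-\mathbf k)\,\partial^\beta\phi(y-\mathbf k).\tag{1}$$

The kernel $K$ is bounded, continuous and invariant under simultaneous integer shifts.

### 2.2. Fractional Noise

Given a two-sided Brownian motion $W$ in $\mathbb R^d$, define

$$B_t-B_s=\sqrt{2H}\int\Big((t-r)_+^{H-1/2}-(s-r)_+^{H-1/2}\Big)dW_r .$$

This increment has covariance $c_H|t-s|^{2H}I$ for a constant $c_H>0$. For $s<t$, its conditional covariance given the past of $W$ at time $s$ is $(t-s)^{2H}I$. When $H=1/2$, we have $B=W$ and $c_H=1$.

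## 3. Assumptions and Main Results

Let $\mathcal P_H$ be the class of continuous processes $X$ satisfying the following conditions.

**(A.1)** The probability space carries a measurable, measure-preserving, ergodic flow $(\vartheta_t)$ and a complete filtration $\mathcal F_t=\vartheta_t^{-1}\mathcal F_0$. For $s<t$, the increment $W_t-W_s$ is $\mathcal F_t$-measurable and independent of $\mathcal F_s$, and $(W_t-W_s)\circ\vartheta_r=W_{t+r}-W_{s+r}$.

**(A.2)** We have $X_t=X_0\circ\vartheta_t$ and $b_t=b_0\circ\vartheta_t$, where $X_0$ and $b_0$ are $\mathcal F_0$-measurable, and
$$X_t-X_s=\int_s^tb_r\,dr+B_t-B_s .$$

**(A.3)** $\mathbb E|b_0|^q<\infty$ for every $q\ge1$.

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Our first result replaces the hypotheses on conditional densities made in [1].

**Proposition 1.** *Let $X\in\mathcal P_H$ and $0<\tau\le1$. The conditional law of $X_0$ given $\mathcal F_{-\tau}$ has a density $g^\tau$. For $-d/2<s\le s_*$,*

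$$\mathbb E\|g^\tau\|_{(s)}^2\le C\tau^{-H(d+2s)},\tag{2}$$

*with $C$ independent of $\tau$. If $|\alpha|<s_*$, then $\partial^\alpha g^1\in C_0$ almost surely and $\mathbb E\|\partial^\alpha g^1\|_\infty^2<\infty$.*

In particular, $X_0$ has the density $f=\mathbb Eg^1\in\mathbb H^{s_*}\cap C_0$. Set

$$\kappa=d+2|\beta|-\frac1H,\qquad v_m=\begin{cases}2^{m\kappa},&\kappa>0,\\ m,&\kappa=0,\\ 1,&\kappa<0.\end{cases}$$

**Theorem 1.** *Let $X\in\mathcal P_H$, $|\beta|\le s_*$ and $m=m(T)\to\infty$. Then, as $T\to\infty$,*

$$\mathbb E\big\|\widehat{(\partial^\beta f)}_T-\partial^\beta f\big\|_2^2\le C\,\frac{v_m}T+o(1).\tag{3}$$

*If $\kappa>0$, then more precisely*

$$\mathbb E\big\|\widehat{(\partial^\beta f)}_T-\partial^\beta f\big\|_2^2=(\Sigma_\beta+o(1))\frac{2^{m\kappa}}T+o(1),\tag{4}$$

*where*

$$\Sigma_\beta=2\,\Gamma\Big(1+\frac1{2H}\Big)\Big(\frac2{c_H}\Big)^{1/(2H)}\int\frac{|\xi^\beta\hat\phi(\xi)|^2}{|\xi|^{1/H}}\frac{d\xi}{(2\pi)^d}\in(0,\infty).$$

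*Thus, for $\kappa>0$, the integrated mean square error tends to zero if and only if $2^{m\kappa}/T\to0$.*

**Theorem 2.** *Let $X\in\mathcal P_H$ and $|\beta|<s_*$. If $m\to\infty$ and $2^{md}v_m/T\to0$, then*
$$\mathbb E\big\|\widehat{(\partial^\beta f)}_T-\partial^\beta f\big\|_\infty^2\to0 .$$

Call a quantity attached to $f$ *estimable over a class* if one family of Borel functions of $(X_t)_{0\le t\le T}$ converges to it in probability for every process in the class. The estimator may depend on $H$. Let $\mathcal P_H^\infty$ consist of the members of $\mathcal P_H$ whose density $f$ is a Schwartz function.

**Theorem 3.** *Let $\mathcal O\subset\mathbb R^d$ be open and nonempty, and let $1\le p\le\infty$. Suppose that either*

*(I) $|\beta|>s_*$, or*

*(II) $|\beta|=s_*$ and $p=\infty$.*

*Then the number $\|\partial^\beta f\|_{L_p(\mathcal O)}$ is not estimable over $\mathcal P_H^\infty$. In case (I), for any $\varepsilon>0$, it is not estimable even over the subclass on which $|b_t+X_t|\le\varepsilon$.*

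The last subclass consists of uniformly small perturbations of the fractional Ornstein–Uhlenbeck equation. Since the norm of a consistent estimator is a consistent estimator of the norm, the three theorems give the following classification.

**Corollary 1.** *Over $\mathcal P_H^\infty$, the function $\partial^\beta f$ is estimable in $L_2(\mathcal O)$ if and only if $H(|\beta|+1)\le1$. It is estimable in $L_\infty(\mathcal O)$ if and only if $H(|\beta|+1)<1$. The positive assertions hold over all of $\mathcal P_H$.*

## 4. Comments on Hypotheses

**Remark 1.** Conditions (A.1)–(A.3) allow path-dependent drifts, hidden regimes and random environments. They impose no continuity, contractivity or Markov property on the drift. The choice $m\to\infty$ with $2^{2m(d+|\beta|)}/T\to0$ gives consistency in Theorems 1 and 2 without knowledge of $H$.

**Remark 2.** The constant in (4) does not depend on the drift. For $H=1/2$, summing over $|\beta|=1$ gives, for every scaling function as in Section 2.1,
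$$\mathbb E\big\|\widehat{(\nabla f)}_T-\nabla f\big\|_2^2=(4+o(1))\,2^{md}/T+o(1).$$

**Remark 3.** The following heuristic explains the threshold. The noise erases a ripple of wavelength $1/k$ in time $k^{-1/H}$. A bounded drift can therefore sustain such a ripple with height about $k^{-s_*}$. If its phase changes very slowly, the ripple is visible in a long record but absent from $f$. Differentiation multiplies its height by $k^{|\beta|}$.

**Remark 4.** Theorem 1 of [1] asserts a rate for derivatives of any order under two conditions: convergence of the time averages of the conditional densities, and Besov smoothness. Every member of $\mathcal P_H^\infty$ satisfies both. Indeed, the conditional density given the past of $X$ at lag one is a conditional expectation of $g^1$, so Proposition 1 and the ergodic theorem apply.

Theorem 3 thus shows that this assertion cannot hold as stated. The ergodic remainder, bounded by $o(1)$ in Equations (22) and (28) of [1], is omitted from the final bound there. It is retained in (3) and (4), and we claim no rate for it. We use no result of [1].

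## 5. Application to Mode Estimation and Integral Functionals

**Corollary 2.** *Let $m\to\infty$ as in Remark 1.*

*(a) Suppose that $X\in\mathcal P_H$ and that $f$ has a unique maximizer $x^*$. For every $H$, any measurable maximizer $\hat x_T$ of the estimator with $\beta=0$ converges in probability to $x^*$. If $H<1/3$ and $|\beta|=2$, then $\widehat{(\partial^\beta f)}_T(\hat x_T)\to\partial^\beta f(x^*)$ in probability.*

*(b) The functional $\int(\partial^\beta f)^2$ is estimable over $\mathcal P_H^\infty$ if and only if $H(|\beta|+1)\le1$.*

Part (a) follows from Theorem 2, because $f\in C_0$, and because $\partial^\beta f\in C_0$ when $|\beta|<s_*$. Part (b) follows from Theorems 1 and 3.

Plug-in estimation of such functionals is raised in [1] (Remark 7). For scalar processes with Brownian noise, the plug-in estimator of $\int(f')^2$ is consistent throughout $\mathcal P_{1/2}$. The curvature functional $\int(f'')^2$, used in bandwidth selection, has no consistent estimator over $\mathcal P_{1/2}^\infty$.

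## 6. Concluding Remarks

Within $\mathcal P_H$, the roughness of the noise alone determines which derivatives can be estimated, and the linear wavelet estimator is consistent whenever any estimator is, in both norms considered. We have not treated the critical order in $L_p$ for $2<p<\infty$, random volatility, or sampled observations. For $\kappa\le0$, we have proved only the upper bound (3).

## 7. Proofs

Set $\tau_j=2^{-j/H}$ for $j\ge0$.

**Proof of Proposition 1.** The process $\tau^{-H}X_{\tau t}$ belongs to $\mathcal P_H$, with drift $\tau^{1-H}b_{\tau t}$. The moments of this drift are at most those of $b$. Also, a probability density $g$ satisfies $\|g\|_{(s)}^2\le C(1+\|g\|_{\mathbb H^{s_*}}^2)$ for $-d/2<s\le s_*$. For (2), it therefore suffices to bound $\mathbb E\|g^1\|^2_{\mathbb H^{s_*}}$ in terms of $d$, $H$ and upper bounds on the moments of $b_0$.

*Step 1: Extrapolating the drift.* Put

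$$R_j=\int_{-\tau_j}^0b_t\,dt-\int_{-2\tau_j}^{-\tau_j}b_t\,dt,\qquad G_j=\sqrt{2H}\int_{-\tau_j}^0(-t)^{H-1/2}dW_t .$$

The vector $G_j$ is independent of $\mathcal F_{-\tau_j}$ and has the $N(0,4^{-j}I)$ density $p_j$. The vectors $X_0-R_j-G_j$ and $D_j=R_{j-1}-R_j$ are $\mathcal F_{-\tau_j}$-measurable. Hence, for $j\ge1$ and $u\in[0,1]$, so is

$$Z_{j,u}=X_0-R_j-G_j-(1-u)D_j .$$

Compute $\mathbb E_{-1}$ using a regular conditional law of $(X_0,(R_j,G_j)_{j\ge0})$. The function

$$g_{j,u}(x)=\mathbb E_{-1}\,p_j(x-Z_{j,u})$$

is the conditional density of $X_0-R_j-(1-u)D_j$. It interpolates between $g_{j-1}$ and $g_j$, where $g_j$ is the smooth conditional density of $X_0-R_j$. The function $g_0$ is a translate of $p_0$. Differentiation gives

$$\partial_u\partial^\alpha g_{j,u}(x)=-\mathbb E_{-1}\big[D_j\cdot\nabla\partial^\alpha p_j(x-Z_{j,u})\big].\tag{5}$$

*Step 2: Uniform bounds.* Choose $r\ge2$ so large that $(d+1/H)/r<s_*-|\alpha|$ for all multi-indices with $|\alpha|<s_*$. Put $N=\int_{-2}^0|b_t|^rdt$. Then

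$$|D_j|\le C\tau_j^{1-1/r}N^{1/r},\qquad|\nabla\partial^\alpha p_j|\le C2^{j(|\alpha|+1+d/r)}p_j^{1-1/r}.$$

Hölder's inequality in (5) yields

$$|\partial_u\partial^\alpha g_{j,u}|\le C2^{j(|\alpha|-s_*+(d+1/H)/r)}(\mathbb E_{-1}N)^{1/r}g_{j,u}^{1-1/r}.\tag{6}$$

For $\alpha=0$, this bounds $|\partial_u(g_{j,u}^{1/r})|$ by the term of a convergent series. Consequently,

$$\sup_{j,u,x}g_{j,u}(x)\le M:=C(1+\mathbb E_{-1}N).$$

Put $h_j=g_j-g_{j-1}$. Returning to (6), we obtain $\sum_j\|\partial^\alpha h_j\|_\infty\le CM$ whenever $|\alpha|<s_*$. Thus $g_j$ converges in $C_0$, together with these derivatives. Since $R_j\to0$, the limit is the conditional density $g^1$ of $X_0$. As $\mathbb EM^2<\infty$, the last assertion of the proposition follows.

*Step 3: The Sobolev bound.* For any $\alpha$, the Cauchy–Schwarz inequality in (5) gives

$$|\partial_u\partial^\alpha g_{j,u}(x)|^2\le g_{j,u}(x)\,\mathbb E_{-1}\Big[|D_j|^2\frac{|\nabla\partial^\alpha p_j|^2}{p_j}(x-Z_{j,u})\Big].$$

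Bound $g_{j,u}$ by $M$, and use $\int|\nabla\partial^\alpha p_j|^2/p_j=C4^{j(|\alpha|+1)}$. We get

$$\|\partial^\alpha h_j\|_2^2\le C4^{j(|\alpha|-s_*)}c_j^2,\qquad c_j^2=M\tau_j^{-2}\,\mathbb E_{-1}|D_j|^2 .$$

Fix an integer $L>s_*$ and set $w_j(\xi)=4^{js_*}(1+4^{-j}|\xi|^2)^L$. Then

$$\int w_j|\hat h_j|^2\le Cc_j^2,\qquad\sum_{j\ge1}\frac1{w_j(\xi)}\le C(1+|\xi|^2)^{-s_*}.$$

The second bound follows by splitting the sum at $2^j\approx|\xi|$. Applying Cauchy–Schwarz to $\sum_j\hat h_j(\xi)$, we obtain

$$\mathbb E\|g^1\|_{\mathbb H^{s_*}}^2\le C+C\,\mathbb E[M\mathcal S],\qquad\mathcal S=\sum_{j\ge0}\tau_j^{-2}|R_j|^2 .\tag{7}$$

*Step 4: The square function.* For $0\le t\le1$, we have $\tau_j^{-1}R_j\circ\vartheta_t=(\sigma_j*(b\mathbb 1_{[-2,1]}))(t)$, where

$$\sigma_j=\tau_j^{-1}\big(\mathbb 1_{[0,\tau_j]}-\mathbb 1_{[\tau_j,2\tau_j]}\big),\qquad|\hat\sigma_j(\lambda)|\le\min\Big(\tau_j|\lambda|,\frac4{\tau_j|\lambda|}\Big).$$

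Thus $\sum_j|\hat\sigma_j|^2$ is bounded. Plancherel's identity gives, path by path,

$$\int_0^1\mathcal S\circ\vartheta_t\,dt\le C\int_{-2}^1|b_t|^2dt .$$

For the same $t$, we have $M\circ\vartheta_t\le C(1+\mathbb E_{t-1}\int_{-2}^1|b_v|^rdv)$. By Doob's inequality, the essential supremum $M^*$ of these bounds is square integrable. Stationarity now yields

$$\mathbb E[M\mathcal S]=\int_0^1\mathbb E[(M\mathcal S)\circ\vartheta_t]\,dt\le C\,\mathbb E\Big[M^*\int_{-2}^1|b_t|^2dt\Big]<\infty .$$

Together with (7), this proves the proposition. □

The next two lemmas control the fluctuations at small scales.

**Lemma 1.** *Let $\Xi$ be a square-integrable, $\mathcal F_0$-measurable variable in a separable Hilbert space, with $\mathbb E_{-\tau}\Xi=0$. Then*
$$\mathbb E\Big\|\frac1T\int_0^T\Xi\circ\vartheta_t\,dt\Big\|^2\le\frac{2\tau}T\,\mathbb E\|\Xi\|^2 .$$

**Proof of Lemma 1.** The variables $\Xi\circ\vartheta_s$ and $\Xi\circ\vartheta_t$ are orthogonal when $|t-s|\ge\tau$. Apply Cauchy–Schwarz to the remaining pairs. □

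**Lemma 2.** *Let $X\in\mathcal P_H$, $w\in\mathbb R$ and $\xi,\eta\in\mathbb R^d$, and let $\zeta$ be bounded and continuous. With $\delta=k^{-1/H}$,*

$$\lim_{k\to\infty}\mathbb E\Big[\zeta(X_0)e^{ik\xi\cdot X_0+ik\eta\cdot(X_{w\delta}-X_0)}\Big]=\mathbb 1_{\{\xi=0\}}\,e^{-c_H|\eta|^2|w|^{2H}/2}\,\mathbb E\zeta(X_0).$$

**Proof of Lemma 2.** Fix $L>|w|$. Since $k\delta\to0$, the drift on $[-L\delta,L\delta]$ contributes $o(1)$ to the exponent in $L_1(\mathbb P)$. We may also replace $\zeta(X_0)$ by $\zeta(X_{-L\delta})$. Up to $o(1)$, the expectation is then

$$\mathbb E\big[\zeta(X_{-L\delta})e^{ik\xi\cdot X_{-L\delta}}e^{i(U+V)}\big],\qquad U=k\xi\cdot(B_0-B_{-L\delta}),\quad V=k\eta\cdot(B_{w\delta}-B_0).$$

Given $\mathcal F_{-L\delta}$, the sum $U+V$ is Gaussian, with standard deviation at least $|\xi|L^H-c_H^{1/2}|\eta||w|^H$. If $\xi\ne0$, letting $L\to\infty$ gives the limit zero.

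If $\xi=0$, then $V-\mathbb E_{-L\delta}V$ is independent of $\mathcal F_{-L\delta}$. By scaling, the variance of $\mathbb E_{-L\delta}V$ does not depend on $k$, and it tends to zero as $L\to\infty$. Since $V$ has variance $c_H|\eta|^2|w|^{2H}$, the claim follows. □

We also use the mean ergodic theorem for square-integrable variables in a separable Banach space. It follows from the scalar theorem by approximation with simple variables. For a random element $U$ of $L_2(\mathbb R^d)$, write $[\![U]\!]=(\mathbb E\|U\|_2^2)^{1/2}$.

**Proof of Theorem 1.** Define

$$U_j=\frac1T\int_0^Tg^{\tau_j}\circ\vartheta_t\,dt,\qquad\Delta_j=U_j-U_{j-1},\qquad Q_n=\frac1T\int_0^T\big(F_m(X_t)-\mathbb E_{t-\tau_n}F_m(X_t)\big)dt .$$

Integration by parts gives $\mathbb E_{-\tau}F_m(X_0)=P_m\partial^\beta g^\tau$. Hence, for $0\le n\le m$,

$$\widehat{(\partial^\beta f)}_T-\partial^\beta f=Q_n+P_m\partial^\beta\sum_{j=1}^n\Delta_j+\mathcal E_T,\qquad\mathcal E_T=P_m\partial^\beta(U_0-f)+(P_m-I)\partial^\beta f.\tag{8}$$

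By Proposition 1 and the mean ergodic theorem in $\mathbb H^{s_*}$, we have $[\![\mathcal E_T]\!]\to0$.

Since $g^{\tau_{j-1}}=\mathbb E_{-\tau_{j-1}}g^{\tau_j}$, Lemma 1 and (2) give

$$\mathbb E\|\Delta_j\|_{(s)}^2\le CT^{-1}2^{j(d+2s-1/H)},\qquad-d/2<s\le s_*.\tag{9}$$

Likewise, Lemma 1 and (1) give $[\![Q_m]\!]^2\le C2^{m\kappa}/T$.

If $\kappa\ne0$, take $s=|\beta|$ in (9) and sum the square roots. If $\kappa=0$, then $s_*-|\beta|=d+|\beta|-1\ge1$, because $s_*>0$ excludes the case $d=1$, $\beta=0$. We may then use (9) with $s=|\beta|\pm1/4$. For $i\le j$, this yields

$$|\mathbb E\langle\partial^\beta\Delta_i,\partial^\beta\Delta_j\rangle|\le\mathbb E\big[\|\Delta_i\|_{(|\beta|+1/4)}\|\Delta_j\|_{(|\beta|-1/4)}\big]\le CT^{-1}2^{(i-j)/4}.$$

In every case,

$$\Big[\!\Big[Q_m+P_m\partial^\beta\sum_{j=1}^m\Delta_j\Big]\!\Big]^2\le Cv_m/T,\tag{10}$$

and (3) follows.

Now let $\kappa>0$. Fix an integer $\ell\ge1$, and put $n=m-\ell$, $L=2^{\ell/H}$ and $\lambda=\tau_n=L\tau_m$. The constants below do not depend on $\ell$. By (8) and (9),

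$$\big[\!\big[\widehat{(\partial^\beta f)}_T-\partial^\beta f-Q_n\big]\!\big]\le C2^{-\ell\kappa/2}(2^{m\kappa}/T)^{1/2}+[\![\mathcal E_T]\!].\tag{11}$$

For $T\ge1$, expanding the square gives $[\![Q_n]\!]^2=\frac2T\int_0^\lambda(1-u/T)(\gamma_1(u)-\gamma_2(u))\,du$, where

$$\gamma_1(u)=\mathbb E\langle F_m(X_0),F_m(X_u)\rangle,\qquad\gamma_2(u)=\mathbb E\langle\mathbb E_{u-\lambda}F_m(X_0),\mathbb E_{u-\lambda}F_m(X_u)\rangle .$$

Put $a=H(d+2|\beta|)=1+H\kappa>1$. By (1) and (2), for $0<w\le L$,

$$[\![\mathbb E_{-w\tau_m}F_m(X_0)]\!]^2\le C2^{m(d+2|\beta|)}\min(1,w^{-a}).$$

Two applications of Cauchy–Schwarz therefore give

$$2^{-m\kappa}\int_0^\lambda|\gamma_2(u)|\,du\le CL^{-a/2}\int_0^L\min(1,w^{-a/2})\,dw\le CL^{(1-a)/2}=C2^{-\ell\kappa/2}.\tag{12}$$

Next, apply Lemma 2 with $k=2^m$, $\zeta=1$ and $\xi\in2\pi\mathbb Z^d$. It shows that the pair

$$\big(2^mX_0\bmod\mathbb Z^d,\ 2^m(X_{w\tau_m}-X_0)\big)$$

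converges in law to a uniform vector and an independent $N(0,c_Hw^{2H}I)$ vector. The average of $K(x,x+z)$ over $x\in[0,1]^d$ is $\int\partial^\beta\phi(x)\partial^\beta\phi(x+z)\,dx$. By (1) and dominated convergence,

$$2^{-m\kappa}\int_0^\lambda\Big(1-\frac uT\Big)\gamma_1(u)\,du\longrightarrow\int_0^L\!\!\int|\xi^\beta\hat\phi(\xi)|^2e^{-c_H|\xi|^2w^{2H}/2}\frac{d\xi}{(2\pi)^d}\,dw.\tag{13}$$

As $L\to\infty$, the right side increases to $\Sigma_\beta/2$. This is finite because $\kappa>0$ and $\partial^\beta\phi\in L_2$.

Letting first $T\to\infty$ and then $\ell\to\infty$ in (11)–(13), we obtain

$$\big[\!\big[\widehat{(\partial^\beta f)}_T-\partial^\beta f\big]\!\big]=(\Sigma_\beta^{1/2}+o(1))(2^{m\kappa}/T)^{1/2}+o(1).$$

Squaring proves (4). □

**Proof of Theorem 2.** Take $n=m$ in (8). The sum in (10) belongs to $V_m$, so its mean squared supremum norm is at most $C2^{md}v_m/T$. By Proposition 1 and the mean ergodic theorem in $C_0$, we have $\partial^\beta f\in C_0$ and $\mathbb E\|\partial^\beta(U_0-f)\|_\infty^2\to0$. The properties of $P_m$ on $C_0$ then give $\mathbb E\|\mathcal E_T\|_\infty^2\to0$. □

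**Proof of Theorem 3.** *Step 1: The processes.* Let $Y_t=\int_0^\infty e^{-v}(B_t-B_{t-v})\,dv$ be the stationary solution of $dY=-Y\,dt+dB$. Denote its Gaussian marginal density by $\varphi$.

Let $\Theta^1,\Theta^2,\dots$ be stationary processes, independent of each other and of $W$. The process $\Theta^n$ is uniform on $\mathbb R/2\pi\mathbb Z$ and is redrawn independently at the points of a Poisson process of rate $\lambda_n>0$. The shift on these processes and on the increments of $W$ is a product of mixing flows. It satisfies (A.1) with the natural filtration.

Fix $\mathbf e=d^{-1/2}(1,\dots,1)$ and a smooth probability density $\rho$ supported in $(0,1)$. Given frequencies $k_n\ge1$, put $\delta_n=k_n^{-1/H}$. Define $X^0=Y$ and $X^n=X^{n-1}+\mathbf eA^n$, where

$$A_t^n=a_n\int\rho\Big(\frac{t-s}{\delta_n}\Big)\chi_n(X_s^{n-1})\sin\big(k_n\mathbf e\cdot X_s^{n-1}+\Theta_s^n\big)\,ds .$$

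Let $X^{n,\theta}$ be the *frozen* version of $X^n$, in which $\Theta^n$ is replaced by the constant $\theta$. The amplitudes and cutoffs are as follows.

- In case (I), take $\chi_n=1$ and $a_n=\varepsilon2^{-n}\delta_n^\nu$, where
$$(H-\tfrac12)_+<\nu<\min\{1,\,H(|\beta|+1)-1\}.$$
Such a $\nu$ exists: we have $H(|\beta|+1)>1$, and for $H>1/2$ also $H(|\beta|+1)-1\ge2H-1>H-1/2$.
- In case (II), take $a_n=n$ and $\chi_n(x)=\chi(2^n(x-x_0))$. Here $\chi\neq0$ is smooth, $0\le\chi\le1$, and $\chi$ is supported in a ball $\mathbb B$ centered at the origin with $x_0+\mathbb B\subset\mathcal O$. In this case $H\le1/2$.

For both versions, $|A^n|\le a_n\delta_n$, $|\dot A^n|\le Ca_n$ and $|\ddot A^n|\le Ca_n/\delta_n$. We require $a_n\delta_n\le2^{-n}$, so that $X^n$ converges uniformly to a process $X^\infty$.

*Step 2: All marginal densities are Schwartz functions.* Write $Y_t=\varrho(t)Y_0+Z_t$, where $\varrho$ is the correlation function of a coordinate of $Y$. The process $Z$ is independent of $Y_0$, and $|1-\varrho(t)|\le C|t|^{2H}$ for $|t|\le1$.

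Put $\tilde\Theta_s^n=\Theta_s^n+k_n\mathbf e\cdot X_0^{n-1}$. The law of the process $\Theta^n$ is invariant under rotations, and $\Theta^n$ is independent of $(Y,\Theta^1,\dots,\Theta^{n-1})$. By induction, $Y,\tilde\Theta^1,\tilde\Theta^2,\dots$ are independent.

For $y\in\mathbb R^d$, define $x_t^0(y)=\varrho(t)y+Z_t$ and $x_t^n=x_t^{n-1}+\mathbf e\psi_t^n$, where

$$\psi_t^n(y)=a_n\int\rho\Big(\frac{t-s}{\delta_n}\Big)\chi_n\big(x_s^{n-1}(y)\big)\sin\Big(k_n\mathbf e\cdot\big(x_s^{n-1}(y)-x_0^{n-1}(y)\big)+\tilde\Theta_s^n\Big)ds .$$

These random functions are independent of $Y_0$, and $X_t^n=x_t^n(Y_0)$.

The time $t$ enters $\psi_t^n$ only through $\rho$. Induction therefore gives, for $|\alpha|\ge1$,

$$\sup_{t,y}|\partial_y^\alpha x_t^{n-1}|\le C_{n,\alpha},\qquad\sup_y|\partial_y^\alpha(x_t^{n-1}-x_0^{n-1})|\le C_{n,\alpha}(|t|^{2H}+|t|)\quad(|t|\le1).$$

The constants are deterministic and do not depend on $k_n$ or on the rates.

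The integral defining $\psi_0^n$ involves only $|s|\le\delta_n$, and $k_n(\delta_n^{2H}+\delta_n)\le2$. Hence $\|\partial^\alpha\psi_0^n\|_\infty\le C'_{n,\alpha}a_n\delta_n$ for every $\alpha$, with $C'_{n,\alpha}$ independent of $k_n$. We require $k_n$ to be so large that

$$\|\partial^\alpha\psi_0^n\|_\infty\le2^{-n-1}/d\qquad\text{for }|\alpha|\le n.\tag{14}$$

For the frozen version, the argument of the sine is $k_n\mathbf e\cdot x_s^{n-1}(y)+\theta$. All derivatives of $\psi_0^n$ still have deterministic bounds, and its gradient is $O(a_nk_n\delta_n)=O(k_n^{-s_*})$. We can thus require (14) for $|\alpha|\le1$ in the frozen version as well, uniformly in $\theta$.

Let $\mathcal X$ be the family of all processes $X^n$, $X^{n,\theta}$ and $X^\infty$ built under these requirements. Each has $X_0=\Psi(Y_0)$, where $\Psi(y)=y+\mathbf e\psi(y)$ is independent of $Y_0$. Moreover, $|\psi|\le1$, $|\nabla\psi|\le1/2$, and every derivative of $\psi$ has a deterministic bound.

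It follows that $\Psi$ is a diffeomorphism with Jacobian in $[1/2,3/2]$, and that all derivatives of $\Psi^{-1}$ have deterministic bounds. The density of $X_0$ is

$$f(x)=\mathbb E\Big[\frac{\varphi}{\det\nabla\Psi}\big(\Psi^{-1}(x)\big)\Big].$$

It is therefore a Schwartz function, and

$$\tfrac23\inf_{|z|\le1}\varphi(x+z)\le f(x)\le2\varphi(0).\tag{15}$$

Write a member of $\mathcal X$ as $X=Y+\mathbf eA$, with $A$ the sum of the relevant $A^n$. Its drift is $b=-X+\mathbf e(A+\dot A)$. In case (I), the bounds of Step 1 give

$$\sup|A|+\sup|\dot A|+\sup_{s\ne t}\frac{|\dot A_t-\dot A_s|}{|t-s|^\nu}\le C\varepsilon.\tag{16}$$

In case (II), Minkowski's inequality and (15) give, for every $q\ge1$,

$$(\mathbb E|A_t|^q)^{1/q}+(\mathbb E|\dot A_t|^q)^{1/q}\le C\sum_{n\ge1}n2^{-nd/q}<\infty.\tag{17}$$

Thus $\mathcal X\subset\mathcal P_H^\infty$. In case (I), after dividing $\varepsilon$ by a constant, $\mathcal X$ lies in the stated subclass.

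*Step 3: Frozen densities have large derivatives.* Fix the first $n-1$ levels. Write $X'=X^{n-1}$, $k=k_n$, $\delta=\delta_n$ and $\mu=ka_n\delta$. Note that $\mu$ is a constant times a negative power of $k$. Let $f_{n-1}$ and $f_{n,\theta}$ be the densities of $X'_0$ and $X_0^{n,\theta}$. All limits in this step are as $k\to\infty$, uniformly in $\theta$.

For $\zeta\in C_c^\infty$, put $I(\zeta)=\int\zeta(x)e^{ik\mathbf e\cdot x}f_{n,\theta}(x)\,dx$. Since $|kA_0^n|\le\mu$,

$$I(\zeta)=\mathbb E\big[\zeta(X'_0)e^{ik\mathbf e\cdot X'_0}(1+ikA_0^n)\big]+O(\mu^2+\mu/k).$$

The term without $A_0^n$ is $o(\mu)$, because $\zeta f_{n-1}$ is a Schwartz function. For the other term,

$$ikA_0^n=\frac\mu2\int_0^1\rho(w)\chi_n(X'_{-w\delta})\Big(e^{i(k\mathbf e\cdot X'_{-w\delta}+\theta)}-e^{-i(k\mathbf e\cdot X'_{-w\delta}+\theta)}\Big)dw .$$

Replacing $\chi_n(X'_{-w\delta})$ by $\chi_n(X'_0)$ costs $o(\mu)$. Apply Lemma 2 with $(\xi,\eta)=(2\mathbf e,\mathbf e)$ and with $(\xi,\eta)=(0,-\mathbf e)$. We obtain

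$$I(\zeta)=-\frac\mu2e^{-i\theta}\Big(c_\rho\int\zeta\chi_nf_{n-1}+o(1)\Big),\qquad c_\rho=\int_0^1\rho(w)e^{-c_Hw^{2H}/2}dw>0 .$$

Now integrate by parts, and use this formula for $\zeta$ and for each of its derivatives. The leading term is the one in which all derivatives fall on the exponential. For $\zeta\ge0$, this gives

$$\Big|\int\partial^\beta f_{n,\theta}(x)\,\zeta(x)e^{ik\mathbf e\cdot x}dx\Big|=\frac{a_nk^{|\beta|-s_*}}{2d^{|\beta|/2}}\Big(c_\rho\int\zeta\chi_nf_{n-1}+o(1)\Big).$$

In case (I), fix a nonzero $\zeta\ge0$ supported in $\mathcal O$. The right side tends to infinity, since $\nu/H<|\beta|-s_*$.

In case (II), take $\zeta=\chi_n$. Here $a_nk^{|\beta|-s_*}=n$, and by (15) the ratio $\int\chi_n^2f_{n-1}/\int\chi_n$ is bounded below independently of $n$.

In both cases, Hölder's inequality gives a constant $c>0$, independent of $n$, such that for all sufficiently large $k_n$,

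$$\inf_\theta\|\partial^\beta f_{n,\theta}\|_{L_p(\mathcal O)}\ge cn.\tag{18}$$

*Step 4: Passing to the limit on Borel events.* Fix $T$ and $X=Y+\mathbf eA\in\mathcal X$. Take a smooth function $\omega$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $J_t=\omega(t)A_t+\int_{-1}^t\omega(s)A_s\,ds$.

Let $\mathcal I^z$ be the Riemann–Liouville integral of order $z$ with base point $-1$, understood as a fractional derivative when $z<0$. Define the adapted process

$$h=\big(\sqrt{2H}\,\Gamma(H+\tfrac12)\big)^{-1}\mathcal I^{1/2-H}\dot J .$$

For $H\le1/2$, the operator $\mathcal I^{1/2-H}$ is bounded on $L_2(-1,T)$. For $H>1/2$, we are in case (I), and $\dot J$ is $\nu$-Hölder with $\nu>H-1/2$ and $\dot J_{-1}=0$. Its fractional derivative of order $H-1/2$ is then bounded in terms of its Hölder norm, and is inverted by $\mathcal I^{H-1/2}$ [21] (Section 13). By (16) and (17), we have in all cases

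$$\sqrt{2H}\int_{-1}^t(t-r)^{H-1/2}h_r\,dr=J_t,\qquad\mathbb E\int_{-1}^Th_t^2\,dt\le C_T,$$

with $C_T$ uniform over $\mathcal X$.

Adding the drift $\mathbf eh$ to $W$ after time $-1$ thus adds $\mathbf eJ$ to $B$ and $\mathbf e\omega A$ to $Y$. In particular, it turns $Y$ into $X$ on $[0,T]$.

Stop $h$ when $\int h^2$ reaches a level $\Lambda$. This happens before $T$ with probability at most $C_T/\Lambda$. For the stopped drift, the Girsanov density $\mathcal L$ satisfies $\mathbb E\mathcal L^{-1}\le e^\Lambda$. Girsanov's theorem and Cauchy–Schwarz give, for every Borel set $E\subset C([0,T];\mathbb R^d)$,

$$\sup_{X\in\mathcal X}\mathbb P(X\in E)\le C_T/\Lambda+e^{\Lambda/2}\,\mathbb P(Y\in E)^{1/2}.$$

So the laws in $\mathcal X$ are uniformly absolutely continuous with respect to the law of $Y$ on $[0,T]$. Enclose $E$ between a closed and an open set whose difference has small measure under the latter law, and apply the portmanteau theorem. We conclude:

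$$\text{if }X^{(i)}\to X\text{ in law on }[0,T]\text{ within }\mathcal X,\text{ then }\mathbb P(X^{(i)}\in E)\to\mathbb P(X\in E).\tag{19}$$

*Step 5: The diagonal argument.* Suppose that statistics $S_T$ converge in probability to $\|\partial^\beta f\|_{L_p(\mathcal O)}$ for every process in $\mathcal X$. We choose $k_n$, $T_n\ge n$ and $\lambda_n$ recursively so that

$$\mathbb P\big(S_{T_i}(X^n)>ci/2\big)>1/2\qquad\text{for }1\le i\le n.\tag{20}$$

Assume this holds at stage $n-1$. As $k_n\to\infty$, we have $\sup|X^n-X^{n-1}|\le a_n\delta_n\to0$, whatever the value of $\lambda_n$. By (19), the finitely many inequalities (20) with $i<n$ hold for all large $k_n$, uniformly in $\lambda_n$. Fix such a $k_n$ that also satisfies (18) and the requirements of Steps 1 and 2.

By consistency and (18), $\mathbb P(S_T(X^{n,\theta})>cn/2)\to1$ for each $\theta$. By dominated convergence, there is $T_n\ge n$ for which the average of this probability over $\theta$ exceeds $3/4$.

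Finally, choose $\lambda_n$ so small that $\Theta^n$ jumps in $[-1,T_n]$ with probability less than $1/4$. If it does not jump, then $X^n=X^{n,\Theta_0^n}$ on $[0,T_n]$. Since $\Theta_0^n$ is uniform and independent of $X^{n-1}$, we obtain (20) for $i=n$.

Let $n\to\infty$ in (20), using (19). Then

$$\mathbb P\big(S_{T_i}(X^\infty)>ci/2\big)\ge1/2\qquad\text{for every }i .$$

But $X^\infty\in\mathcal X$ has a Schwartz density, so $S_T(X^\infty)$ must converge in probability to a finite constant. This contradiction proves the theorem. □
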